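# EXACT CONVERGENCE CONDITIONS AND UNIVERSALITY OF THE SAMPLE AVERAGE PENALTY METHOD FOR STOCHASTIC MULTIOBJECTIVE BILEVEL PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the sample average penalty method of Luo and Lin for stochastic multiobjective bilevel programs whose lower level is convex and has a fixed feasible set. They proved that accumulation points of weak Pareto solutions of the approximations solve the true problem, for smooth data, second moments, independent samples and penalty factors such as $\rho=N^\nu$ with $\nu<1/2$, where $N$ is the sample size. For continuous data with locally integrable bounds, we determine when this conclusion holds throughout a class of problems. For independent samples and lower-level subgradients with $r$-th moments, $1<r<2$, it holds if and only if $\rho\to\infty$ and $\rho=O(N^{4-4/r})$. For $r\ge2$ the exact condition is a series test, which for powers means $0<\nu<2$. On classes given by arbitrary families of tail and mixing rates the method is universal: if any estimator is consistent, then so is this method with suitable deterministic penalty factors. For independent samples, it also attains the best order of feasibility error that a consistent estimator can guarantee on bounded Lipschitz problems (for $r\ge 2$, among almost surely consistent estimators and up to an arbitrarily slowly growing factor).

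**Key words:** *stochastic multiobjective bilevel program, sample average approximation, penalty factor, heavy tails, strong mixing, consistency*

**Mathematics Subject Classification:** *90C15, 90C29, 90C33, 60F15*

## 1 Introduction

Bilevel programs describe a leader who anticipates the reaction of a follower; see [8] for their history and applications. When both players have several criteria and uncertain costs, one obtains the stochastic multiobjective bilevel program (SMBLP)

$$\min\ \bar F(x,y):=\mathbf E[F(x,y,\xi)]\quad\text{s.t.}\quad x\in X,\ y\in S(x),\tag{1.1}$$

where $S(x)$ is the set of weak Pareto optimal solutions of

$$\min_y\ \bar f(x,y):=\mathbf E[f(x,y,\xi)]\quad\text{s.t.}\quad y\in Y.\tag{1.2}$$

Here $X\subseteq R^n$ is nonempty and closed, and $Y\subseteq R^m$ is nonempty, closed and convex. The functions $F$ and $f$ take values in $R^p$ and $R^q$, and each $f_l(x,\cdot,\xi)$ is finite and convex on $R^m$.

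Deterministic models have been studied with several objectives at the lower level [5], at the upper level [25], and at both [15]. For gap function reformulations of single objective models, limits of stationary points are analyzed in [3].

In the stochastic case, sample average approximation (SAA) of single-level multiobjective problems is treated in [12, 17], and SAA for optimization over a Pareto set in [4]. Sampling can destroy ties between the follower's responses, so the lower-level constraint generally has to be relaxed or penalized. This has been done for complementarity constraints [18], equality constraints [16] and perturbed bilevel programs [22]. For the SMBLP, Luo and Lin [19] penalize the square of a sampled regularized gap function. Their main result [19, Theorem 3.3] states that accumulation points of weak Pareto solutions of the penalized problems solve (1.1). It assumes twice differentiable data, a square integrable bound, independent samples and a condition on the penalty factor, for which they propose $\rho_k=k^\nu$ with $\nu<1/2$.

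To our knowledge, only sufficient conditions are available for this method, and it has not been compared with arbitrary estimators. We assume continuous, locally integrably bounded data and integrable lower-level subgradients, and prove three results.

- For independent samples, Theorem 3.4 gives necessary and sufficient conditions on the penalty factors. It covers finite variance and moment conditions arbitrarily close to mere integrability.
- For arbitrary families of tail and mixing rates, Theorem 4.1 characterizes when a consistent estimator exists, and shows that the penalty method is then one.
- For independent samples, Theorem 5.1 shows that the thresholds of Theorem 3.4 correspond to limits on the accuracy of every consistent estimator.

Necessity always refers to a class of problems; an individual problem may tolerate faster penalty growth. We treat approximate global solutions and do not address stationary points.

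Several probabilistic ideas below are classical. Lemma 3.3(a) is a form of Feller's strong law [11], and Lemma 3.3(b) is close to the law of the iterated logarithm on subsequences [24]. Hiding part of a mean in rare observations goes back to Bahadur and Savage [2], and gives minimax bounds in [9]. Dembo and Peres [7] discovered that tests about a mean behave differently under a first moment and under a higher one. Their dichotomy is the closest precedent of Theorem 4.1, which locates the boundary for arbitrary families of rates.

Section 2 describes the method. Sections 3, 4 and 5 prove the three theorems, and Section 6 concludes.

We write $w=(x,y)$ and $W=X\times Y$, and $\mathcal F$ denotes the feasible set of (1.1). The unit simplex of $R^q$ is $\Lambda$, the vector of ones is $\mathbf e$, and $a\prec b$ means that $a_l<b_l$ for all $l$. The Euclidean norm is $\|\cdot\|$, and $\partial_y$ is the convex subdifferential in $y$. "With probability one" is abbreviated to w.p.1.

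## 2 The SAA-Based Penalty Scheme

Let $\xi^1,\xi^2,\dots$ be a strictly stationary ergodic sequence with the marginal law of $\xi$. Fix $\alpha>0$ and deterministic sequences $N_k\to\infty$ and $\rho_k>0$. A superscript $k$ on a function of $\xi$, as in $F^k$ or $f^k$, denotes its average over $\xi^1,\dots,\xi^{N_k}$. For $(w,\lambda)\in W\times\Lambda$, put

$$h^k(w,\lambda):=\min_{g\in\partial_y(\lambda^Tf^k)(w)}\ \max_{z\in Y}\Big\{g^T(y-z)-\frac\alpha2\|y-z\|^2\Big\}\ \ge 0.$$

The approximation problem is

$$\min\ \Theta^k(w,\lambda):=F^k(w)+\rho_k\,h^k(w,\lambda)^2\,\mathbf e\quad\text{s.t.}\quad(w,\lambda)\in W\times\Lambda.\tag{2.1}$$

For differentiable $f$, the function $h^k$ is Fukushima's regularized gap function [13], and (2.1) is exactly problem (2.12) of [19]. The subgradient inequality, applied at $y+t(z-y)$, and convexity give

$$t\,\lambda^T\big(f^k(w)-f^k(x,z)\big)\le h^k(w,\lambda)+\frac\alpha2t^2\|y-z\|^2,\qquad z\in Y,\ t\in[0,1].\tag{2.2}$$

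**Definition 2.1.** A point $(w^k,\lambda^k)\in W\times\Lambda$ is an *$\eta_k$-solution* of (2.1) if no $(w,\lambda)\in W\times\Lambda$ satisfies $\Theta^k(w,\lambda)+\eta_k\mathbf e\prec\Theta^k(w^k,\lambda^k)$. The method is *convergent* on a problem if, w.p.1, the following holds for all sequences of $\eta_k$-solutions with $0\le\eta_k\to0$. At every accumulation point $(\bar w,\bar\lambda)$, the point $\bar w$ is a weak Pareto optimal solution of (1.1), and $\bar y$ minimizes $\bar\lambda^T\bar f(\bar x,\cdot)$ over $Y$.

For $\eta_k=0$ this is the conclusion of [19, Theorem 3.3].

All our necessity statements use the following test problem, where $\xi$ is real and integrable and $\gamma>0$:

$$X=\{0\},\qquad Y=[-1,1],\qquad f(y,\xi)=\xi y,\qquad F(y,\xi)=\gamma y^2.\tag{2.3}$$

Its unique solution is $-\operatorname{sign}(\mathbf E\xi)$, with $\operatorname{sign}0=0$. Repeating objectives and adding fixed variables embeds it in any dimensions. We write $\bar\xi_k$ for the sample mean.

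**Lemma 2.2.** *For a suitable $\gamma$, the method is not convergent on (2.3) in each of the following cases:*

(i) *$\rho_k\not\to\infty$ and $\xi\equiv1$;*

(ii) *$\mathbf E\xi=0$ and, for some $\delta>0$, with positive probability $\rho_k^{1/4}|\bar\xi_k|\ge\delta$ for infinitely many $k$.*

*Proof.* (i) Let $\rho_k\le c$ along a subsequence. There $\Theta^k(0)\le c/(4\alpha^2)$. If $\gamma>c/\alpha^2$, all minimizers satisfy $|y|<1/2$, whereas the solution is $-1$.

(ii) We have $|\bar\xi_k|\le\alpha/2$ for large $k$ w.p.1, and then $h^k(y)=\bar\xi_k^2/(2\alpha)$ for $|y|\le1/2$. At the indices in question, therefore, $\Theta^k\ge\delta^4/(4\alpha^2)$ on $[-1/2,1/2]$. On the other hand, $\Theta^k(-\operatorname{sign}\bar\xi_k)=\gamma$. If $\gamma<\delta^4/(4\alpha^2)$, all minimizers satisfy $|y|>1/2$, whereas the solution is $0$. □

## 3 Convergence Analysis for Independent Samples

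The following assumptions are used in the rest of the paper.

**(A1)** $F$ and $f$ are measurable in $\xi$ and continuous in $w\in W$. For every compact $Q\subseteq W$, we have $\mathbf E\sup_Q(\|F\|+\|f\|)<\infty$.

**(A2)** $\mathcal F\neq\emptyset$, and for every $w\in\mathcal F$ the following function is integrable:
$$\kappa_w(\xi):=\max\{\|g\|:\ g\in\partial_yf_l(w,\xi),\ 1\le l\le q\}.$$

**Remark 3.1.** For a feasible problem, assumptions (A1)–(A2) of [19] imply ours, with $\mathbf E\kappa_w^2<\infty$. For (2.3) we have $\kappa_w=|\xi|$, and assumptions (A1)–(A2) of [19] hold when $\mathbf E\xi^2<\infty$.

The first lemma does not require independence.

**Lemma 3.2.** *Let* (A1)–(A2) *hold and $\rho_k\to\infty$. Suppose that, for each $w\in\mathcal F$ and each measurable real function $u$ with $|u|\le\kappa_w$,*

$$\rho_k^{1/4}\big(u^k-\mathbf Eu\big)\to0\quad w.p.1.\tag{3.1}$$

*Then the method is convergent.*

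*Proof.* *Step 1.* Let $w\in\mathcal F$. By convexity, $y$ minimizes $\lambda^T\bar f(x,\cdot)$ over $Y$ for some $\lambda\in\Lambda$. The measurable map $G(\xi):=\partial_y(\lambda^Tf)(w,\xi)$ has compact convex values bounded by $\kappa_w(\xi)$. Hence the set $A$ of expectations of its measurable selections is compact and convex, and its support function is the expectation of that of $G$ [20, Chapter 2].

Monotone convergence of difference quotients now gives $\max_{a\in A}a^T(z-y)\ge0$ for all $z\in Y$. By the minimax theorem, one selection $g$ of $G$ satisfies $(\mathbf Eg)^T(z-y)\ge0$ for all $z\in Y$. Therefore

$$h^k(w,\lambda)\le\max_{z\in Y}\Big\{(g^k-\mathbf Eg)^T(y-z)-\frac\alpha2\|y-z\|^2\Big\}\le\frac{\|g^k-\mathbf Eg\|^2}{2\alpha}.$$

Applying (3.1) to the coordinates of $g$, we obtain

$$\rho_k\,h^k(w,\lambda)^2\to0\quad w.p.1.\tag{3.2}$$

*Step 2.* By (A1), $\bar F$ and $\bar f$ are continuous. On a compact $Q\subseteq W$, the expected modulus of continuity of $(F,f)$ at scale $\delta$ tends to zero with $\delta$, by dominated convergence. Apply the ergodic theorem to this modulus and to the values on a finite $\delta$-net. It follows that, w.p.1, $(F^k,f^k)\to(\bar F,\bar f)$ uniformly on compact subsets of $W$.

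Fix a countable dense set $D\subseteq\mathcal F$. We work on the event of probability one on which this convergence holds and (3.2) holds at every point of $D$.

*Step 3.* Let $\eta_k$-solutions $(w^k,\lambda^k)$ converge to $(\bar w,\bar\lambda)$ along a subsequence, and let $w\in D$. By Definition 2.1 and (3.2), there is an index $l$ such that, along a further subsequence,

$$F_l^k(w^k)+\rho_k\,h^k(w^k,\lambda^k)^2\le\bar F_l(w)+o(1).$$

Thus $\bar F_l(\bar w)\le\bar F_l(w)$ and $h^k(w^k,\lambda^k)\to0$. Pass to the limit in (2.2), divide by $t$ and let $t\downarrow0$. This shows that $\bar y$ minimizes $\bar\lambda^T\bar f(\bar x,\cdot)$ over $Y$, so $\bar w\in\mathcal F$. No $w\in D$ satisfies $\bar F(w)\prec\bar F(\bar w)$, and by continuity no $w\in\mathcal F$ does. □

Steps 2 and 3 use (3.1) only through (3.2), which also follows from condition (3.1) of [19]. The proof thus covers [19, Theorem 3.3] and shows that the condition on the iterates in [19, (3.2)] is not needed there.

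A *moment function* is a continuous $\Psi:[0,\infty)\to[0,\infty)$ with $\Psi(0)=0$ such that, on $(0,\infty)$, the ratio $\Psi(t)/t$ is positive, nondecreasing and unbounded, and $\Psi(t)/t^r$ is nonincreasing for some $r\in(1,2)$. Examples are $t^r$ with $1<r<2$ and $t\log(e+t)$.

For the finite variance case, put

$$a_j:=\min\big\{N_k/\sqrt{\rho_k}:\ 2^{j-1}<N_k\le2^j\big\},\qquad\min\emptyset:=+\infty,$$

and consider the condition

$$\sum_{j\ge1}\exp(-\varepsilon a_j)<\infty\quad\text{for every }\varepsilon>0.\tag{3.3}$$

**Lemma 3.3.** *Let $U,U_1,U_2,\dots$ be independent and identically distributed (i.i.d.), and put $S_N=\sum_{i\le N}(U_i-\mathbf EU)$.*

(a) *If $\Psi$ is a moment function and $\mathbf E\Psi(|U|)<\infty$, then $S_N=o(\Psi^{-1}(N))$ w.p.1.*

(b) *If $\mathbf EU^2<\infty$ and (3.3) holds, then $\rho_k^{1/4}S_{N_k}/N_k\to0$ w.p.1.*

*Proof.* (a) Put $b_i=\Psi^{-1}(i)$ and $U_i'=U_i1_{\{|U_i|\le b_i\}}$. Since $\sum_iP(|U|>b_i)\le\mathbf E\Psi(|U|)$, we have $U_i'=U_i$ for large $i$ w.p.1.

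The sequence $b_i/i^{1/r}$ is nondecreasing and $r<2$. Hence $\sum_{i:\,b_i\ge u}b_i^{-2}\le C(1+\Psi(u))/u^2$ for all $u>0$, and so $\sum_i\operatorname{Var}(U_i')/b_i^2<\infty$. Kolmogorov's convergence theorem and Kronecker's lemma yield $\sum_{i\le N}(U_i'-\mathbf EU_i')=o(b_N)$ w.p.1. Finally,

$$|\mathbf EU-\mathbf EU_i'|\le\frac{b_i}i\,\mathbf E\big[\Psi(|U|)1_{\{|U|>b_i\}}\big]=o(b_i/i),\qquad\sum_{i\le N}\frac{b_i}i\le r\,b_N,$$

so the change of centering is also $o(b_N)$.

(b) We may assume $\mathbf EU=0$, and we put $\sigma^2=\mathbf EU^2$. By (3.3), $a_j\to\infty$. Consider large $j$ with $a_j<\infty$, and let $M=2^j$. For $M/2<N_k\le M$ we have $\rho_k^{1/4}/N_k\le(Ma_j/2)^{-1/2}$. It therefore suffices to prove that $\max_{N\le M}|S_N|=o(\sqrt{Ma_j})$ w.p.1.

Split $U$ according to the ranges $U^2\le M/a_j$, $\ M/a_j<U^2\le M$ and $U^2>M$, and center each part. Fix $\varepsilon>0$. For the first two parts we bound the probability that some partial sum of length at most $M$ exceeds $\varepsilon\sqrt{Ma_j}$ in absolute value.

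For the first part, the maximal form of Bernstein's inequality gives the bound
$$2\exp\Big(-\frac{\varepsilon^2a_j}{2\sigma^2+4\varepsilon/3}\Big),$$
which is summable by (3.3). For the second part, Kolmogorov's inequality gives the bound

$$\frac{\mathbf E[U^21_{\{M/a_j<U^2\le M\}}]}{\varepsilon^2a_j}\le\varepsilon^{-2}\,\mathbf E\big[2^{-j}U^41_{\{U^2\le2^j\}}\big],$$

whose sum over $j$ is at most $2\sigma^2/\varepsilon^2$.

For the third part, $\sum_j2^jP(U^2>2^j)\le2\sigma^2$. Hence, w.p.1 for large $j$, only its centering contributes, and that contribution is at most $\sigma^2\sqrt M=o(\sqrt{Ma_j})$. The Borel–Cantelli lemma completes the proof. □

We can now state the exact conditions. Let $\mathfrak P_\Psi$ be the class of problems with i.i.d. samples that satisfy (A1)–(A2) and $\mathbf E\Psi(\kappa_w)<\infty$ for all $w\in\mathcal F$. Define $\mathfrak P_r$ in the same way with $\mathbf E\kappa_w^r<\infty$.

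**Theorem 3.4.** (a) *Let $\Psi$ be a moment function. The method is convergent on every problem in $\mathfrak P_\Psi$ if and only if*

$$\rho_k\to\infty\quad\text{and}\quad\rho_k=O\Big(\big(N_k/\Psi^{-1}(N_k)\big)^4\Big).\tag{3.4}$$

(b) *Let $2\le r<\infty$. The method is convergent on every problem in $\mathfrak P_r$ if and only if $\rho_k\to\infty$ and (3.3) holds.*

*Proof.* Sufficiency follows from Lemmas 3.2 and 3.3. The condition $\rho_k\to\infty$ is necessary by Lemma 2.2(i). When the other condition fails, we exhibit a law to which Lemma 2.2(ii) applies.

(a) Choose indices $k_1<k_2<\cdots$ such that $n_j:=N_{k_j}\ge2^j$ and
$$u_j:=n_j\rho_{k_j}^{-1/4}\le2^{-j}\Psi^{-1}(n_j).$$
Let $\xi$ be symmetric, and let the law of $|\xi|$ put mass $1/n_j$ at $u_j$ for each $j$ and the remaining mass at $0$. Then $\mathbf E\Psi(|\xi|)\le\sum_j2^{-j}$ and $\mathbf E\xi=0$. Lévy's inequality for symmetric summands gives

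$$P\big(\rho_{k_j}^{1/4}|\bar\xi_{k_j}|\ge1\big)\ge\frac12P\Big(\max_{i\le n_j}|\xi^i|\ge u_j\Big)\ge\frac{1-e^{-1}}2.$$

Hence these events occur infinitely often with positive probability.

(b) Let $\xi$ be standard normal, and suppose that $\sum_je^{-\varepsilon a_j}=\infty$. The series still diverges over a set $J$ of indices of one parity, all with $a_j<\infty$. For $j\in J$, let $k_j$ attain $a_j$, and put $n_j=N_{k_j}$. If $j'$ precedes $j$ in $J$, then $n_{j'}\le n_j/2$.

Put $\delta=\sqrt{\varepsilon/2}$. By symmetry of the Gaussian increment and the bound $P(\xi\ge t)\ge ce^{-t^2}$ for $t\ge0$,

$$P\Big(\Big|\sum_{i\le n_j}\xi^i\Big|\ge\delta\sqrt{n_ja_j}\ \Big|\ \xi^1,\dots,\xi^{n_{j'}}\Big)\ge P\big(\xi\ge\delta\sqrt{2a_j}\big)\ge ce^{-\varepsilon a_j}.$$

The event on the left is $\{\rho_{k_j}^{1/4}|\bar\xi_{k_j}|\ge\delta\}$. By the conditional Borel–Cantelli lemma, it occurs infinitely often w.p.1. □

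**Remark 3.5.** The growth bound in (3.4) is $O(N_k^{4-4/r})$ for $\Psi(t)=t^r$, and $O(\log^4N_k)$ for $\Psi(t)=t\log(e+t)$.

Condition (3.3) holds whenever

$$\rho_k=o\big((N_k/\log\log N_k)^2\big),\tag{3.5}$$

because then $a_j/\log j\to\infty$. If $N_k=k$ and $k/\sqrt{\rho_k}$ is nondecreasing, the two conditions are equivalent, since $je^{-\varepsilon a_j}\le\sum_ie^{-\varepsilon a_i}$. In particular, under assumptions (A1)–(A2) of [19], the exact range for $\rho_k=N_k^\nu$ is $0<\nu<2$.

## 4 Convergence Analysis for General Tails and Dependent Samples

One may hope to treat heavier tails or dependent samples by choosing $\rho_k$ from the data, or by abandoning SAA. We show that neither enlarges the range of consistency.

Let $\mathcal N$ be the set of positive nonincreasing sequences $\tau(0),\tau(1),\dots$ that tend to zero. A subset of $\mathcal N$ is *dominated* if there is one $\omega\in\mathcal N$ such that each of its members is $O(\omega)$. The constant may depend on the member.

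The strong mixing coefficient $\mu(s)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over $i\ge1$, $A\in\sigma(\xi^t:t\le i)$ and $B\in\sigma(\xi^t:t\ge i+s)$. For nonempty sets $\mathcal T,\mathcal B\subseteq\mathcal N$, let $\mathfrak P(\mathcal T,\mathcal B)$ consist of the problems with stationary samples that satisfy (A1)–(A2) and the following two conditions:

- for each $w\in\mathcal F$, there is $\tau\in\mathcal T$ with $\mathbf E(\kappa_w-s)_+=O(\tau(s))$;
- there is $\beta\in\mathcal B$ with $\mu(s)=O(\beta(s))$.

Such samples are mixing and hence ergodic. An *estimator* is any sequence of measurable functions of $\xi^1,\dots,\xi^{N_k}$ and of an independent random seed, with values in $W$. It may use $X,Y,F$ and $f$, but not the law of the samples.

**Theorem 4.1.** *For nonempty $\mathcal T,\mathcal B\subseteq\mathcal N$, the following are equivalent.*

(i) *Both $\mathcal T$ and $\mathcal B$ are dominated.*

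(ii) *There is a deterministic sequence $\{\rho_k\}$ with which the method is convergent on every problem in $\mathfrak P(\mathcal T,\mathcal B)$.*

(iii) *Some estimator converges in probability to the solution of (2.3), with $\gamma=1$, under every sampling law for which this problem belongs to $\mathfrak P(\mathcal T,\mathcal B)$.*

The proof of (iii)⇒(i) uses two families of processes. Take numbers $1/2=R_1>R_2>\cdots$ tending to $0$ and $1=L_1<L_2<\cdots$ tending to $\infty$, and put $R_\infty=0$. We define sequences $(\xi_J^t)_{t\ge1}$ for $J\in\{2,3,\dots,\infty\}$.

*Construction I (rare large values).* Independently for each $t$, draw the label $j\ge1$ with probability $(R_j-R_{j+1})/L_j$, and no label with the remaining probability. Put $\xi_J^t=L_j-1/2$ if a label $j<J$ is drawn, and $\xi_J^t=-1/2$ otherwise.

*Construction II (rare long runs).* Here the $L_j$ are integers. Let $B_v^j$, for $j\ge1$ and $v\in\mathbb Z$, be independent Bernoulli variables with

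$$P(B_v^j=0)^{L_j}=1-\theta_j:=\frac{1+2R_{j+1}}{1+2R_j}.$$

Put $\xi_J^t=1/2$ if $B_v^j=1$ for some $j<J$ and some $v$ with $t-L_j<v\le t$. Otherwise put $\xi_J^t=-1/2$.

**Lemma 4.2.** *In both constructions, $\xi_J$ is stationary with mean $-R_J$, and the following hold.*

(a) *For finite $J$, the process $\xi_J$ is finitely dependent and bounded by $L_{J-1}$. Its law depends only on $R_1,\dots,R_J$ and $L_1,\dots,L_{J-1}$.*

(b) *The probability that $\xi_\infty^t\ne\xi_J^t$ for some $t\le N$ is at most $NR_J/L_J$ in Construction I. In Construction II it is at most $4R_J$, provided that $N\le L_J$.*

(c) *For $s\ge1$, let $J(s)$ be the first index with $L_{J(s)}>s$. In Construction I, $\xi_\infty$ is i.i.d. and $\mathbf E(|\xi_\infty^1|-s)_+\le R_{J(s)}$. In Construction II, $\xi_\infty$ is bounded and $\mu(s)\le4R_{J(s)}$.*

*Proof.* Part (a) is immediate. In Construction I, label $j$ adds $R_j-R_{j+1}$ to the mean $-1/2$, and labels $j\ge J$ have total probability at most $R_J/L_J$. This gives the mean, (b) and (c).

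In Construction II, $P(\xi_J^t=-1/2)=\prod_{j<J}(1-\theta_j)=1/2+R_J$, which gives the mean. Also $\sum_{j\ge J}\theta_j\le2R_J$. If $N\le L_J$ and $j\ge J$, at most $2L_j$ of the variables $B_v^j$ affect the times $t\le N$. They all vanish except with probability at most $2\theta_j$, which proves (b).

For (c), recompute $(\xi_\infty^t)_{t\ge i+s}$ after replacing all $B_v^j$ with $v\le i$ by zero. The result is independent of $(\xi_\infty^t)_{t\le i}$. It differs from the original only if $B_v^j=1$ for some $j$ and $i+s-L_j<v\le i$. This requires $L_j>s$ and has probability at most $2R_{J(s)}$. Hence $\mu(s)\le4R_{J(s)}$. □

*Proof of Theorem 4.1.* (i)⇒(ii). We convert a rate in mean into an almost sure rate by a maximal inequality, as is done in quantitative ergodic theory [1]. Let $\omega$ dominate both families. Choose increasing sequences of positive integers $T_j$ and $M_j$ with

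$$\omega(T_j)\le4^{-j},\qquad\frac{T_j^2}{M_j}\sum_{s<M_j}\omega(s)\le16^{-j}.$$

Let $j(N)$ be the largest $j$ with $2^jT_jM_j\le N$, or $0$ if there is none. Put $\rho_k=2^{j(N_k)}$. This sequence tends to infinity and does not depend on the problem.

Take $u$ as in Lemma 3.2, and put $U_t=u(\xi^t)$. Let $U_t^j$ be the projection of $U_t$ onto $[-T_j,T_j]$, and define

$$V_t^j:=|U_t-U_t^j|+\Big|\frac1{M_j}\sum_{s=0}^{M_j-1}U_{t+s}^j-\mathbf EU_1^j\Big|.$$

The tail condition and the covariance inequality $|\operatorname{Cov}(U_1^j,U_{1+s}^j)|\le4T_j^2\mu(s)$ [21, Chapter 1] give $\mathbf EV_1^j=O(4^{-j})$. The maximal ergodic inequality [14, Chapter 1] gives

$$P\Big(\sup_N\frac1N\sum_{t\le N}V_t^j>2^{-j}\Big)\le2^j\,\mathbf EV_1^j=O(2^{-j}).$$

Shifting the summation range by $s<M_j$ changes $\sum_{t\le N}U_t^j$ by at most $2T_jM_j$. By the Borel–Cantelli lemma, w.p.1 for all large $j$ and all $N$,

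$$\Big|\frac1N\sum_{t\le N}U_t-\mathbf EU_1\Big|\le2^{-j}+\mathbf E|U_1-U_1^j|+\frac{2T_jM_j}N.$$

For $N=N_k$ and $j=j(N_k)$, the right side is $O(1/\rho_k)$. Thus (3.1) holds, and Lemma 3.2 applies.

(ii)⇒(iii). Use the smallest minimizer of (2.1) for the problem (2.3). It is a Borel function of $\bar\xi_k$, and it converges to the solution w.p.1 because $Y$ is compact.

(iii)⇒(i). Let $\hat y_k$ be the estimator. We use Construction I to treat $\mathcal T$ and Construction II to treat $\mathcal B$, with $R_j=2^{-i_j}$ and integers $i_j,L_j$. The argument is the same in both cases.

Call a finite admissible list $H=(i_1,L_1,\dots,i_{J-1},L_{J-1})$ a *history*. Given $H$ and $i>i_{J-1}$, consider $\xi_J$ with $R_J=2^{-i}$. By Lemma 4.2(a), the corresponding test problem belongs to $\mathfrak P(\mathcal T,\mathcal B)$, and its solution is $1$. Hence there is $k(H,i)\ge i$ such that, under this law,

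$$P\big(\hat y_{k(H,i)}>1/2\big)\ge3/4.\tag{4.1}$$

There are only countably many histories. By diagonalization, there is a strictly increasing sequence of positive integers $K(i)$ such that, for each $H$, we have $K(i)\ge N_{k(H,i)}$ for all large $i$. Define $\omega(s)=2^{-i}$ for $K(i)\le s<K(i+1)$, and $\omega(s)=1$ for $s<K(1)$. We claim that $\omega$ dominates the family under consideration.

Suppose that a member $\tau$ of the family is not $O(\omega)$. Since $\tau$ is nonincreasing, $\tau(K(i))\ge2^{-i}$ for infinitely many $i$. Start from $i_1=L_1=1$. Given the history $H$ up to $J-1$, choose such an index $i_J>i_{J-1}$ so large that

$$L_J:=K(i_J)>L_{J-1},\qquad L_J\ge N_{k_J},\qquad\text{where }k_J:=k(H,i_J).$$

This recursion defines $\xi_\infty$. For $s\ge1$ we have $J(s)\ge2$, and so $R_{J(s)}\le\tau(L_{J(s)})\le\tau(s)$. By Lemma 4.2(c), the test problem with samples $\xi_\infty$ belongs to $\mathfrak P(\mathcal T,\mathcal B)$.

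Its mean is zero, so $\hat y_k\to0$ in probability. However, (4.1) and Lemma 4.2(b) give $P(\hat y_{k_J}>1/2)\ge3/4-4R_J$ under this law, and $k_J\to\infty$. This contradiction proves the claim. □

**Remark 4.3.** Every countable family $\{\tau_l\}$ is dominated, namely by $\sum_l2^{-l}\tau_l/\tau_l(0)$. Thus one penalty sequence works simultaneously for all polynomial, logarithmic and iterated logarithmic tail and mixing rates.

The set $\mathcal N$ is not dominated, because $\sqrt\omega\ne O(\omega)$. The proof therefore shows that no estimator is consistent on (2.3) for all integrable i.i.d. samples. Likewise, none is consistent for all bounded, stationary, strongly mixing samples.

## 5 Accuracy Analysis of Consistent Estimators

We return to i.i.d. samples. For compact $Y$, the function

$$\operatorname{gap}(w):=\max_{z\in Y}\min_l\big\{\bar f_l(w)-\bar f_l(x,z)\big\}$$

is nonnegative and vanishes exactly on $\mathcal F$. For (2.3) with $\mathbf E\xi=-\theta<0$, it equals $\theta(1-y)$.

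Call a problem *$B$-bounded* if it satisfies (A1)–(A2), the set $W$ is compact, $\|F\|\le B$ and $\|f\|\le B$ on $W$, and $f(\cdot,\xi)$ is $B$-Lipschitz on $W$. An estimator $\hat w_k$ has *accuracy $\delta_k$* if, for every choice of $X,Y,p,q$ and $B$, there is a constant $C$ such that

$$P\big(\operatorname{gap}(\hat w_k)>C\delta_k\big)\le1/3$$

for all large $k$, uniformly over the $B$-bounded problems. For the penalty method we require this of all $\eta_k$-solutions with $\eta_k\le1$.

**Theorem 5.1.** (a) *Let $\Psi$ be a moment function and $\varepsilon_k=\Psi^{-1}(N_k)/N_k$. With $\rho_k=\varepsilon_k^{-4}$, the method is convergent on $\mathfrak P_\Psi$ and has accuracy $\varepsilon_k$. Conversely, suppose that an estimator has accuracy $\delta_k$ and converges in probability to the solution of (2.3), with $\gamma=1$, whenever $\mathbf E\Psi(|\xi|)<\infty$. Then $\varepsilon_k=O(\delta_k)$.*

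(b) *Let $N_k=k\ge3$ and $\varepsilon_k=\sqrt{(\log\log k)/k}$. If $\delta_k\to0$ and $\delta_k/\varepsilon_k\to\infty$, then the method with $\rho_k=\delta_k^{-4}$ is convergent on $\mathfrak P_2$ and has accuracy $\delta_k$. No estimator with accuracy $o(\varepsilon_k)$ converges w.p.1 to the solution of (2.3) with $\gamma=1$ and $\xi$ uniform on $\{-1,1\}$.*

The lower bound in (a) concerns bounded data. An estimator that remains consistent under heavy tails must therefore lose accuracy even when there are none.

*Proof.* *Upper bounds.* Convergence follows from Theorem 3.4 and (3.5). Consider a $B$-bounded problem. For any $x\in X$, a minimizer of $f_1^k(x,\cdot)$ over $Y$ has $h^k=0$ for the weight $(1,0,\dots,0)$. Comparison with this point shows that every $\eta_k$-solution satisfies $\rho_kh^k(w^k,\lambda^k)^2\le2B+1$. For $\rho_k\ge1$, inequality (2.2) with $t=\rho_k^{-1/4}$ gives

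$$\operatorname{gap}(w^k)\le\Big(\sqrt{2B+1}+\frac\alpha2(\operatorname{diam}Y)^2\Big)\rho_k^{-1/4}+2\sup_W\|f^k-\bar f\|.$$

For a uniformly bounded and uniformly Lipschitz family indexed by a compact Euclidean set, the expected supremum is at most $C'N_k^{-1/2}$, with $C'$ independent of the law [23, Example 19.7 and Corollary 19.35]. In both cases $N_k^{-1/2}=O(\rho_k^{-1/4})$, so Markov's inequality gives the stated accuracy.

*Lower bound in* (a). Suppose that $\liminf_k\delta_k/\varepsilon_k=0$. We choose the parameters of Construction I recursively. Given those with index less than $J$, put

$$R_J=2^{-J-2}\varepsilon_k,\qquad L_J=4N_kR_J=2^{-J}\Psi^{-1}(N_k),$$

where $k=k_J\ge J$ is to be chosen. The process $\xi_J$ is bounded by $L_{J-1}$, whatever $k$ is. Let $C$ be the accuracy constant for $B=L_{J-1}$. We can choose $k$ so that the accuracy bound applies and

$$R_J\le R_{J-1}/2,\qquad L_J\ge2L_{J-1},\qquad C\delta_k<R_J/2.$$

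Then $P(\hat y_{k_J}>1/2)\ge2/3$ under $\xi_J$. By Lemma 4.2(b), this probability is at least $2/3-1/4$ under $\xi_\infty$. But $\xi_\infty$ has mean zero and, since $\Psi(L_J)\le2^{-J}N_{k_J}$,

$$\mathbf E\Psi(|\xi_\infty^1|)\le\Psi(1)+\sum_{J\ge2}\frac{R_J\Psi(L_J)}{L_J}\le\Psi(1)+\sum_{J\ge2}2^{-J-2}<\infty.$$

This contradicts the convergence of $\hat y_k$ to $0$ in probability.

*Lower bound in* (b). We use Farrell's argument [10] in a change-of-measure form; compare [6]. Let $P_\theta$ be the law of i.i.d. signs with mean $-\theta$. Its relative entropy with respect to $P_0$ is at most $\theta^2$ per observation.

Suppose that $\hat y_k$ has accuracy $o(\varepsilon_k)$ and tends to $0$ w.p.1 under $P_0$. Choose $k_0$ so that the time $T:=\inf\{k\ge k_0:\hat y_k>1/2\}$ satisfies $P_0(T<\infty)\le1/6$. Put $n_j=j!$ and $\theta_j=\sqrt{(\log j)/(3n_j)}$.

Since $\log\log n_j\sim\log j$, the accuracy bound gives $P_{\theta_j}(T\le n_j)\ge2/3$ for large $j$. Since $n_{j-1}\theta_j^2\to0$, Pinsker's inequality gives $P_{\theta_j}(T\le n_{j-1})\le1/3$ for large $j$. The event $E_j=\{n_{j-1}<T\le n_j\}$ thus has $P_{\theta_j}(E_j)\ge1/3$. It depends only on the seed and the first $n_j$ observations, so the data processing inequality yields

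$$\frac13\log\frac1{P_0(E_j)}\le n_j\theta_j^2+\log2.$$

Hence $P_0(E_j)\ge1/(8j)$ for large $j$. This is impossible, because the events $E_j$ are disjoint. □

**Remark 5.2.** The term $\rho_k^{-1/4}$ is attained even without noise. Take (2.3) with $\gamma=1$ and $\xi\equiv-\theta$, where $\theta=\frac12\sqrt\alpha\,\rho_k^{-1/4}$. For large $k$, the computation in Lemma 2.2 shows that (2.1) is minimized at $y=0$, where the gap equals $\theta$. For $N_k=k$, the factors proposed in [19] therefore give an accuracy worse than $k^{-1/8}$, while those in Theorem 5.1(b) give nearly $k^{-1/2}$.

## 6 Conclusions

For the SMBLP (1.1)–(1.2) under (A1)–(A2), we replaced the sufficient penalty condition of [19] by conditions that are necessary and sufficient on the classes $\mathfrak P_\Psi$ and $\mathfrak P_r$. On classes described by tail and mixing rates, the method converges with deterministic penalty factors whenever any estimator is consistent. For independent samples, its accuracy is optimal in the sense of Theorem 5.1. We have not determined the exact admissible growth of $\rho_k$ for a prescribed mixing rate, or for borderline moment conditions such as $t^2/\log t$.
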